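# Topology-aware Implicit Bias of Decentralized SGD: A Sharp Threshold for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the communication topology affects the model to which decentralized SGD (D-SGD) converges on two-layer diagonal linear networks. On every connected topology, D-SGD with a constant learning rate reaches exact consensus and zero training loss. The interpolator it reaches, however, depends on the graph. For $s$-sparse regression in dimension $d$, with small initialization and $n$ i.i.d. samples on each of $m$ workers, we prove an all-or-nothing transition at
$$n\,m_{\rm eff}=2s\log d .$$
The effective worker number $m_{\rm eff}\in[1,m]$ is an explicit Sobolev constant of the gossip matrix. Below the threshold, on every vertex-transitive topology, the final model predicts no better than zero. Above it, on every topology, sufficiently sparse signals are recovered. The spectral gap does not determine the threshold. The outcome is fixed in an initial phase: dense communication during that phase suffices, and dense communication after it cannot repair the damage.

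## 1 Introduction

In D-SGD, each of $m$ workers takes stochastic gradient steps on its own data and averages its model with those of its neighbors (Lian et al., 2017). Zhu et al. (2022) observed that the generalization gap is largest on rings, smaller on grids, and smallest on exponential and fully connected graphs. Kong et al. (2021) observed that keeping the workers close matters most early in training.

The explanations offered for these observations are mainly stability upper bounds. An upper bound that grows on sparse graphs does not show that sparse graphs are harmful, and Le Bars et al. (2024) later proved bounds that do not involve the graph. Zhu et al. (2022) end by asking whether decentralization changes the implicit bias of SGD, and whether such a change leads to a finer theory of generalization. We study the following form of their question.

> **Question.** *Suppose that the data are i.i.d., the training loss reaches zero, and the workers end in exact agreement. Can the topology still decide whether the model generalizes, and if so, through which property of the graph?*

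We answer it for diagonal linear networks, a standard non-convex model of feature selection.

- **Implicit bias of D-SGD.** Under a learning-rate condition free of $m$ and the graph, D-SGD converges to a consensus interpolator. The limit favors the features on which the workers have disagreed (Theorem 1).
- **A sharp generalization threshold.** The relative test error of the limit jumps from at least $1-o(1)$ to $o(1)$ as $n\,m_{\rm eff}$ crosses $2s\log d$ (Theorem 2). The topology thus multiplies the sample requirement by $m/m_{\rm eff}$.
- **Topology and consensus control.** This factor ranks the standard topologies in the observed order, although a larger spectral gap can give a worse threshold (Proposition 3). Early consensus control succeeds where late control fails (Corollary 4).

The closest work is by Wu and Sun (2024). For overparameterized sparse regression, they show that early-stopped decentralized gradient descent is statistically optimal on sufficiently well-connected networks. Their conditions are sufficient ones. We analyze the limit of the stochastic algorithm, prove that poor connectivity makes it fail, and locate the boundary with its exact constant. To our knowledge, no sharp topology-dependent threshold was previously known for the test error of D-SGD.

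## 2 Related Work

Stability bounds for D-SGD were proved by Richards and Rebeschini (2020), Sun et al. (2021), Zhu et al. (2022) and Le Bars et al. (2024). Li et al. (2026) analyze decentralized feature learning in two-layer convolutional networks. The graph enters their sufficient conditions for generalization, but not their condition for failure. Zhu et al. (2023) and Wang and Johansson (2026) connect disagreement between workers to flat minima. In optimization, Vogels et al. (2022) and Takezawa et al. (2026) replace the spectral gap by finer spectral quantities. Our name for $m_{\rm eff}$ echoes the "effective number of neighbors" of Vogels et al., which is a different quantity.

For centralized diagonal networks, Woodworth et al. (2020) identified the $\ell_1$ bias of small initialization. Even et al. (2023) described discrete SGD through an *effective initialization*, and Theorem 1 takes this form from them. Berthier (2023) and Pesme and Flammarion (2023) described training as a race between exponentially growing coordinates. On a graph, this race becomes a parabolic Anderson model, whose growth is governed by a principal eigenvalue (Gärtner and Molchanov, 1990). From Le Bars et al. (2024) we borrow the device of writing a D-SGD step as a convex combination that contains an ordinary SGD step.

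## 3 Preliminaries

**Notation.** Products, powers and logarithms of vectors are taken entrywise. We write $u\cdot v$ for the dot product and $|u|_p$ for the $p$-norm. For $f\in\mathbb R^m$, indexed by workers, let $\langle f\rangle=\frac1m\sum_kf_k$ and $\|f\|=\langle f^2\rangle^{1/2}$.

**Supervised learning.** A diagonal linear network with weights $w\in\mathbb R^{2d}$ predicts $x\cdot\beta(w)$, where $\beta_j(w)=w_j^2-w_{d+j}^2$. With $a=(x,-x)$, its loss on $(x,y)$ is $\frac14(y-a\cdot w^2)^2$. The population risk is denoted by $F(w)$.

**Distributed learning.** There are $N=mn$ samples $(x_i,y_i)$ with $|x_i|_\infty\le1$. Worker $k$ holds the $n$ samples indexed by $I_k$. The matrix $A\in\mathbb R^{N\times2d}$ has rows $a_i$ and columns $A_j$. An *interpolator* is a vector $\theta\ge0$ with $A\theta=y$.

**Gossip matrices.** A gossip matrix $P$ is symmetric, stochastic, irreducible and lazy, meaning $P_{kk}\ge\frac12$. Its spectral gap is $1-\lambda$, and its Dirichlet form is
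$$\mathcal E(f)=\langle f\,(I-P)f\rangle=\frac1{2m}\sum_{k,l}P_{kl}(f_k-f_l)^2 .$$
Let $\tau(P)$ be the smallest constant such that
$$(\max f-\min f)^2\le\tau(P)\,\mathcal E(f)\quad\text{for all }f. \tag{1}$$
This is the maximal commute time of the random walk $P$. We call $P$ *transitive* if the permutations that preserve it act transitively on the workers. Rings, toroidal grids, symmetric exponential graphs and complete graphs are transitive.

**Decentralized SGD.** Every weight on every worker starts at $e^{-L}$. At iteration $t$, worker $k$ draws $i=i_k^t$ uniformly from $I_k$ and updates
$$w_k^{t+1}=\sum_l(P_t)_{kl}\,w_l^t+\eta\,r_k^t\,a_i\,w_k^t,\qquad r_k^t=y_i-a_i\cdot(w_k^t)^2. \tag{2}$$
This is the vanilla update studied by Zhu et al. (2022), with a deterministic schedule $(P_t)$. Draws at different iterations are independent. We write $u_j^t=(w_{kj}^t)_k\in\mathbb R^m$ for coordinate $j$ across the workers.

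## 4 Topology-aware Implicit Bias and Generalization of D-SGD

### 4.1 Implicit Bias of D-SGD

We measure disagreement on a logarithmic scale, one coordinate at a time.

**Definition 1 (Accumulated relative disagreement).** For each coordinate $j$, let
$$D_j=\sum_{t\ge0}\Delta_j^t,\qquad \Delta_j^t=\langle\log(P_tu_j^t)-\log u_j^t\rangle .$$

By Jensen's inequality, $\Delta_j^t\ge0$, with equality exactly when the workers agree on coordinate $j$. For $\theta\ge0$, put
$$V_\theta(w)=\frac12\sum_j\Big(w_j^2-\theta_j+\theta_j\log\frac{\theta_j}{w_j^2}\Big).$$

**Theorem 1 (Convergence and implicit bias).** *Suppose that an interpolator $\theta^\circ$ exists and that $\sup_t\tau(P_t)<\infty$. Let $B=4V_{\theta^\circ}(w^0)+2|\theta^\circ|_1$ and $\eta\le1/(16B)$. Almost surely, all workers converge to the same $w^\infty>0$, every $D_j$ is finite, and $(w^\infty)^2$ is the interpolator that minimizes*
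$$\sum_j(L-D_j-e_j)\,\theta_j+\frac12\sum_j(\theta_j\log\theta_j-\theta_j)$$
*for some numbers $e_j$ with $|e_j|\le1+\sqrt{D_j}$.*

The proof is in Appendix A.2. With one worker, $D_j=0$, and large $L$ gives the familiar $\ell_1$ bias. With several workers, the penalty on coordinate $j$ is discounted by $D_j$. We show next that this can change the test error completely.

### 4.2 Generalization Threshold of D-SGD

Let the $x_i$ be i.i.d. uniform on $\{\pm1\}^d$, and let $y_i=x_i\cdot\beta^*$, where $\beta^*$ has $s$ nonzero entries, each $\pm1$. Then $F(w)=\frac14|\beta(w)-\beta^*|_2^2$. Since the limit has zero training loss, $F(w^\infty)$ is also its generalization gap.

**Definition 2 (Effective worker number).**
$$m_{\rm eff}(P,\eta)=\min_{f\ne0}\frac{\big(|f|_2^2+\eta^{-1}f^\top(I-P)f\big)^2}{|f|_4^4}.$$

We have $m_{\rm eff}\ge1$ because $|f|_4\le|f|_2$. A constant $f$ gives $m_{\rm eff}\le m$.

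**Assumption 1.** All parameters may depend on $d$. As $d\to\infty$:

1. $N=\Theta(s\log d)$, $\ \log N=o(\min\{s,\log d\})$, and $m=o(\log d)$.
2. $\log d=o(L)$ and $\eta\le1/(80sL)$.
3. $P_t=P$ for $t<L/\eta$, and $\eta\,\tau(P_t)\le H$ for all $t$, where $H$ is an arbitrary constant.

Item 2 asks for a small initialization and implies the learning-rate condition of Theorem 1. Item 3 leaves the topology after iteration $L/\eta$ free, apart from the bound on commute times.

**Theorem 2 (Sharp threshold).** *Let Assumption 1 hold, fix $\varepsilon>0$, and write $m_{\rm eff}=m_{\rm eff}(P,\eta)$. There is a constant $c>0$ such that each conclusion below holds with probability $1-o(1)$ over the data and the algorithm.*

**(a) Failure.** *If $P$ is transitive and $n\,m_{\rm eff}\le(2-\varepsilon)s\log d$, then*
$$F(w^\infty)\ge(1-o(1))\,F(0).$$

**(b) Recovery.** *If $n\,m_{\rm eff}\ge(2+\varepsilon)s\log d$ and $s\big(m+\sqrt{\log d\,\log N}\big)=o(\log d)$, then*
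$$F(w^\infty)\le e^{-cL}.$$

**(c) Fully connected baseline.** *If $P_t=\frac12(I+\frac1m\mathbf 1\mathbf 1^\top)$ for all $t$ and $N\ge C_0s\log d$, where $C_0$ is an absolute constant, then $F(w^\infty)\le e^{-cL}$ without the extra condition on $s$.*

Parts (a) and (b) give the exact threshold for very sparse signals. Parts (a) and (c) separate topologies for every sparsity level that Assumption 1 allows, which includes $d=N^{\omega(1)}$ growing only slightly faster than a polynomial. The proof is in Appendix A.3.

**The mechanism.** While the weights are small, coordinate $j$ is multiplied on average by $P+\eta\,\mathrm{diag}(g_j)$, where $g_{kj}$ is the correlation between feature $j$ and the labels on worker $k$. It therefore grows according to the *principal eigenvalue* of this matrix. In centralized training, only the mean $\langle g_j\rangle$ matters.

A spurious feature that fits the labels on a poorly connected group of workers can thus outgrow the signal. This happens precisely below the threshold. On a transitive graph it happens around every worker at once, and the winning features together fit the whole training set. We prove that the rest of training, although infinitely long, revives only $o(s)$ signal coordinates.

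**Comparison with existing results.** When $m_{\rm eff}=m$, the threshold is $N=2s\log d$, which matches the very sparse limit of the Donoho–Tanner threshold for basis pursuit (Donoho and Tanner, 2009). Part (a) is a lower bound on the actual test error. It cannot be attributed to heterogeneous data, unfinished optimization or residual disagreement. It also contrasts with linearly parameterized regression, where distributed gradient descent reaches the centralized solution (Zhu, Vardhan and Mazumdar, 2024).

### 4.3 Practical Implications

**Communication topology and generalization.** Let $P=(1-\kappa)I+\kappa W$, where $W$ is the simple random walk on the graph and $\eta\le\kappa\le\frac12$. The ratio $q=\kappa/\eta$ compares the speed of gossip with the speed of learning. For the complete graph we take $W=\frac1m\mathbf 1\mathbf 1^\top$. For the exponential graph, $m$ is a power of two and the steps are $\pm2^i$ with $0\le i<\log_2m$.

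*Table 1. Effective worker numbers.*

| Topology | Spectral gap | $m_{\rm eff}$, up to constants |
|---|---|---|
| Ring | $\Theta(\kappa/m^2)$ | $\min\{m,\sqrt q\}$ |
| Grid (square torus) | $\Theta(\kappa/m)$ | $\min\{m,q\}$ |
| Exponential | $2\kappa/\log_2m$ | between $\min\{m,q^2/\log^2m\}$ and $\min\{m,q^2\}$ |
| Fully connected | $\kappa$ | $\min\{m,q^2\}$ |

**Proposition 3.** *Table 1 holds. Moreover:*

1. *$m_{\rm eff}=m$ if $\eta\,\tau(P)\le\frac12$, and $m_{\rm eff}<m$ if $1-\lambda<2\eta$.*
2. *The ring with $q=m^2$ has spectral gap at most $2\pi^2\eta$ and $m_{\rm eff}=m$. The complete graph with $q=m^{1/4}$ has spectral gap $m^{1/4}\eta$, but $m_{\rm eff}\le4\sqrt m$.*

The sample inflation $m/m_{\rm eff}$ is therefore ordered as fully connected $\approx$ exponential $<$ grid $<$ ring, and it grows linearly in $m$ once $m_{\rm eff}$ saturates. This agrees qualitatively with the experiments of Zhu et al. (2022). Item 2 shows that generalization is nevertheless not monotone in the spectral gap.

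Assumption 1 admits every fixed graph with any fixed $q$, in which case the gossip weights scale with $\eta$. On the ring, failure also occurs with ordinary weights, as the next result shows.

**Consensus control.** Call the matrices with $\kappa=\frac12$ the *standard* ring and complete graph.

**Corollary 4 (A critical period).** *Let $s=\lceil(\log d)^{1/4}\rceil$, $L=(\log d)^{9/8}$ and $\eta=1/(80sL)$. For every $K>2$ there is a constant $C$ with the following property. Take $m=\lceil C\eta^{-1/2}\rceil$ and $n=\lceil Ks\log d/m\rceil$, and let each $P_t$ be the standard ring or complete graph. Then, with probability $1-o(1)$:*

1. *If the complete graph is used for all $t<L/\eta$, then $F(w^\infty)\le e^{-cL}$, even if the ring is used forever afterwards.*
2. *If the ring is used for all $t<L/\eta$, then $F(w^\infty)\ge(1-o(1))F(0)$, even if the complete graph is used forever afterwards.*

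In particular, no constant amount of oversampling protects all rings. The proofs are in Appendix A.4.

## 5 Future Works

We have not proved that the constant $2$ remains sufficient without the sparsity condition in Theorem 2(b). On non-transitive graphs we prove only the recovery direction. There the winning spurious features may fit just part of the data, so the true threshold could be lower. Noisy labels, unequal signal magnitudes, commute times much larger than $1/\eta$, and networks with nonlinear activations also remain open.

## 6 Conclusion

Decentralization changes the implicit bias of SGD on diagonal linear networks by rewarding features on which the workers disagree. In the regime studied here, it multiplies the sample requirement of a transitive topology by exactly $m/m_{\rm eff}$. This cost is incurred in the initial phase of training, and it survives both exact consensus and zero training loss.

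## A Proof

### A.1 Technical Lemmas

For $g\in\mathbb R^m$ and $\rho\ge0$, define
$$\Lambda(g)=\max_{\|f\|=1}\Big\{\langle gf^2\rangle-\frac{\mathcal E(f)}\eta\Big\},\qquad \Lambda_*(\rho)=\max_{\|g\|\le\rho}\Lambda(g)=\max_{\|f\|=1}\Big\{\rho\|f^2\|-\frac{\mathcal E(f)}\eta\Big\}.$$
The largest eigenvalue of $P+\eta\,\mathrm{diag}(g)$ is $1+\eta\Lambda(g)$. Taking absolute values does not increase $\mathcal E$, so we may restrict to $f\ge0$ here and in Definition 2.

**Lemma A.1.** *Suppose that $\eta\tau(P)\le H$.*

*(a) If $f\ge0$, $\|f\|=1$ and $e=\mathcal E(f)/\eta$, then $|f-1|_\infty\le\sqrt{He}$ and $\|f^2-1\|\le2\sqrt{He}$.*

*(b) $\langle g\rangle\le\Lambda(g)\le\langle g\rangle+H\|g-\langle g\rangle\|^2$.*

*(c) For $\rho$ in a bounded interval, the maximizers $f$ in $\Lambda_*(\rho)$ have bounded $|f|_\infty$, and $\Lambda_*$ is Lipschitz. The bounds depend only on $H$ and the interval.*

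*(d) Let $\sigma=\rho\sqrt{m/m_{\rm eff}}$. Then $\Lambda_*(\rho)\le\sigma$ if $\sigma\le1$, and $\Lambda_*(\rho)\ge\sigma$ if $\sigma\ge1$.*

*Proof.* (a) Use $\min f\le1\le\max f$, inequality (1), and $\|f+1\|\le2$.

(b) The choice $f=1$ gives the lower bound. By (a), the objective is at most $\langle g\rangle+2\|g-\langle g\rangle\|\sqrt{He}-e$. Maximize this over $e$.

(c) Since $\Lambda_*\ge0$, a maximizer satisfies $e\le\rho\|f^2\|\le\rho(1+2\sqrt{He})$. This bounds $e$, and hence $|f|_\infty$ and the slope $\|f^2\|$.

(d) Definition 2 says that $\rho\|f^2\|-e\le\sigma+(\sigma-1)e$ whenever $\|f\|=1$, with equality for some $f$. ∎

The next two lemmas use the hypotheses of Theorem 1. At a given iteration, write $P=P_t$ and $\gamma_k=\eta/P_{kk}\le2\eta$. Update (2) becomes
$$w_k^{t+1}=P_{kk}\hat w_k+\sum_{l\ne k}P_{kl}w_l^t,\qquad \hat w_k=w_k^t(1+\gamma_kr_k^ta_i). \tag{3}$$

**Lemma A.2 (Descent).** *For all $k$ and $t$, we have $w_k^t>0$, $|w_k^t|_2^2\le B$ and $\eta|r_k^t|\le\frac18$. Every interpolator $\theta$ with $|\theta|_1\le B$ satisfies*
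$$V_\theta(w_k^{t+1})\le\sum_lP_{kl}V_\theta(w_l^t)-\frac\eta2(r_k^t)^2-\frac14\sum_{l\ne k}P_{kl}|w_l^t-\hat w_k|_2^2. \tag{4}$$

*Proof.* Assume inductively that $w_k^t>0$ and $V_{\theta^\circ}(w_k^t)\le V_{\theta^\circ}(w^0)$ for all $k$. The inequality $\log x\le x/2$ gives $|w|_2^2\le4V_{\theta^\circ}(w)+2|\theta^\circ|_1$. Hence $|w_k^t|_2^2\le B$ and $|r_k^t|\le2B$. It follows that $|\gamma_kr_k^t|\le\frac14$ and $w_k^{t+1}>0$.

Drop the indices on $\gamma$ and $r$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $a_i\cdot\theta=y_i$,
$$V_\theta(\hat w_k)-V_\theta(w_k^t)\le\gamma r\big(a_i\cdot(w_k^t)^2-y_i\big)+\tfrac32B\gamma^2r^2\le-\tfrac12\gamma r^2 .$$
The function $V_\theta$ is $1$-strongly convex on the positive orthant. The mixture in (3) has variance at least $P_{kk}\sum_{l\ne k}P_{kl}|w_l^t-\hat w_k|_2^2$. This proves (4), and the case $\theta=\theta^\circ$ closes the induction. ∎

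Averaging (4) over $k$ gives, for every $T$,
$$U_T:=\sum_{t\ge T}\eta\|r^t\|^2\le\frac2m\sum_kV_{\theta^\circ}(w_k^T)\le\frac B2,\qquad\text{so}\qquad\sum_t\eta^2\|r^t\|^2\le\frac1{32}. \tag{5}$$

Let $G_j^t\in\mathbb R^m$ have entries $r_k^tA_{i_k^t,j}$, so that $u_j^{t+1}=P_tu_j^t+\eta G_j^tu_j^t$. Put $z_j^t=\langle\log u_j^t\rangle$. Given a starting time $T$, define the accumulated residual
$$R^t=\sum_{t'=T}^{t-1}\frac\eta m\sum_kr_k^{t'}\,\mathbf e_{i_k^{t'}}\in\mathbb R^N,\qquad\text{so that}\qquad A_j\cdot R^t=\sum_{t'=T}^{t-1}\eta\langle G_j^{t'}\rangle .$$
Here $\mathbf e_i$ is the $i$-th standard basis vector.

**Lemma A.3.** *For all $j$ and $t$,*
$$\big|z_j^{t+1}-z_j^t-\eta\langle G_j^t\rangle-\Delta_j^t\big|\le\eta\|r^t\|\sqrt{8\Delta_j^t}+4\eta^2\|r^t\|^2 .$$
*In particular, $z_j^t\ge z_j^T+A_j\cdot R^t-1$ for $t\ge T$.*

*Proof.* Drop $j$ and $t$, and let $\psi(x)=x-1-\log x\ge0$. Double stochasticity gives
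$$\Delta=\frac1m\sum_{k,l}P_{kl}\,\psi\big(u_l/(Pu)_k\big).$$
The vector $v=u/(Pu)$ has entries in $(0,2]$, where $\psi(x)\ge(x-1)^2/4$. Keeping only the diagonal terms yields $\Delta\ge\|v-1\|^2/8$.

The increment of $z$ equals $\Delta+\langle\log(1+\eta Gv)\rangle$, and $|\eta Gv|_\infty\le\frac14$. The first claim follows from $|\log(1+x)-x|\le x^2$ and Cauchy–Schwarz. Minimizing over $\Delta$ shows that the increment is at least $\eta\langle G\rangle-6\eta^2\|r\|^2$. Now sum and use (5). ∎

### A.2 Implicit Bias of D-SGD

**Proof of Theorem 1.** Both subtracted terms in (4) are summable over $t$. Hence $r^t\to0$ and $\hat w_k-w_k^t\to0$, and therefore $\sum_{k,l}(P_t)_{kl}|w_l^t-w_k^t|_2^2\to0$. By (1), the differences between workers tend to zero.

Taking expectations in (5) shows that the local empirical risks are almost surely summable. A subsequence of the bounded iterates thus converges to a consensus point $w^\infty$ for which $\theta^\infty=(w^\infty)^2$ is an interpolator with $|\theta^\infty|_1\le B$. By (4), $\sum_kV_{\theta^\infty}(w_k^t)$ is non-increasing, and it tends to zero along this subsequence. Since $V_{\theta^\infty}(w)\ge\frac12|w-w^\infty|_2^2$, the whole sequence converges.

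Take $T=0$ and $D_j^t=\sum_{t'<t}\Delta_j^{t'}$. Lemma A.3, Cauchy–Schwarz and (5) give
$$z_j^t=-L+A_j\cdot R^t+D_j^t+e_j^t,\qquad|e_j^t|\le\tfrac12\sqrt{D_j^t}+\tfrac18 .$$
Add these identities for $j$ and $d+j$. The terms containing $R^t$ cancel, and $z_j^t\le\frac12\log B$ for every $j$. Thus each $D_j$ is finite and each $z_j^t$ is bounded below, so $w^\infty>0$. The increments of $e_j^t$ are then absolutely summable, so $e_j^t$ has a limit $e_j$.

Consequently, the vector $(\log w_j^\infty+L-D_j-e_j)_j$ lies in the range of $A^\top$. This is the optimality condition for the strictly convex problem in the theorem. ∎

### A.3 Generalization of D-SGD

Assumption 1 is now in force. Put
$$\ell=\log d,\qquad\rho=\sqrt{2s\ell/N}=\Theta(1),\qquad\Lambda_*=\Lambda_*(\rho).$$
The number $\sigma$ of Lemma A.1(d) then satisfies $\sigma^2=2s\ell/(n\,m_{\rm eff})$.

By symmetry, assume that $\beta^*$ is the indicator of $S=\{1,\dots,s\}$. Coordinates in $S$ are *signal*, those in $d+S$ are *mirror*, and all others are *spurious*. Take $\theta^\circ=\mathbf 1_S$. Then $B=4sL+4de^{-2L}\le5sL$, so Theorem 1 applies.

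For $x\in\mathbb R^N$, let $g(x)_k=\frac1n\sum_{i\in I_k}y_ix_i$. Set $g_j=g(A_j)$ and $\Lambda_j=\Lambda(g_j)$. Let $X_k\in\mathbb R^{n\times s}$ contain the signal features of worker $k$.

**Lemma A.4 (Growth rates).** *With probability $1-o(1)$:*

*(a) $|y|_\infty^2\le4s\log N$ and $\max_k|X_k^\top X_k/n-I|_{\rm op}=o(1)$.*

*(b) Signal coordinates have $|\Lambda_j-1|=O(\sqrt{\log N/\ell}+m/\ell)$, and mirror coordinates have $\Lambda_j=-1+o(1)$.*

*(c) Spurious coordinates have $\Lambda_j\le\Lambda_*+o(1)$.*

*These bounds are uniform in $j$, and all $\|g_j\|$ and $|\Lambda_j|$ are $O(1)$.*

*Proof.* The first bound in (a) follows from Hoeffding's inequality. For each $k$, the operator norm is $O(\sqrt{s/n})$ with probability at least $1-2e^{-s}$ (Vershynin, 2018, Theorem 4.6.1). We have $s/n=O(m/\ell)\to0$ and $me^{-s}\to0$, which proves (a).

Suppose that $\mathbb Ee^{tZ}\le e^{vt^2/2}$ for all $t$. Integrating over a Gaussian $t$ gives $\mathbb Ee^{\alpha Z^2/(2v)}\le(1-\alpha)^{-1/2}$ for $0<\alpha<1$. For $m$ independent such variables,
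$$\Pr\Big(\sum_kZ_k^2\ge vu\Big)\le(1-\alpha)^{-m/2}e^{-\alpha u/2}. \tag{6}$$

For $j\in S$, the variable $n(g_{kj}-1)$ is a sum of $n(s-1)$ independent signs. Apply (6) with $v=s/n$, $\alpha=\frac12$ and $u=2m+8\log N$, and apply Hoeffding's inequality to $\langle g_j\rangle$. A union bound over $S$ gives
$$\|g_j-1\|^2=O\big((m+\log N)/\ell\big),\qquad|\langle g_j\rangle-1|=O\big(\sqrt{\log N/\ell}\big).$$
Lemma A.1(b) and $g_{d+j}=-g_j$ yield (b).

For spurious $j$, condition on the signal features. By (a), inequality (6) applies to $(g_{kj})_k$ with $v=(1+o(1))s/n$. Fix $\varepsilon'>0$, take $u=2(1+\varepsilon')\ell$, and fix $\alpha<1$ with $\alpha(1+\varepsilon')>1$. Since $m=o(\ell)$, the bound is $o(1/d)$. Hence $\|g_j\|\le\rho+o(1)$ for all spurious $j$, and Lemma A.1(c) yields (c). ∎

The next lemma shows that the fastest spurious features can collectively imitate the signal. It is the only place where transitivity is used.

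**Lemma A.5 (Abundance of fast spurious features).** *Let $P$ be transitive. There is a constant $C_1$ such that, for each sufficiently small fixed $\nu>0$, the following holds with probability $1-o(1)$. Let $J$ be the set of spurious $j$ with $\Lambda_j\ge\Lambda_*-C_1\nu^2$. Then $J\neq\emptyset$, and for all $R\in\mathbb R^N$ and all $\zeta\in[-1,1]^S$ with $\sum_j\zeta_j=0$,*
$$\max_{j\in J}A_j\cdot R\ \ge\ \frac{\rho'}s\,y\cdot R+\frac{\rho\nu}s\sum_{j\in S}\zeta_j\,A_j\cdot R. \tag{7}$$
*Here $\rho'$ lies between two positive constants that do not depend on $\nu$.*

*Proof.* Condition on signal features that satisfy Lemma A.4(a). Let $f\ge0$ be a maximizer in $\Lambda_*$. Define $\bar x=v+v'$ by
$$v_i=(1-\nu^2)\,\rho\,\frac{f_k^2}{\|f^2\|}\,\frac{y_i}s\quad(i\in I_k),\qquad v'=\frac{\rho\nu}s\sum_{j\in S}\zeta_jA_j .$$
Lemma A.4(a) gives $\mathbf 1^\top X_k^\top X_k\mathbf 1=(1+o(1))ns$ and $\mathbf 1^\top X_k^\top X_k\zeta=o(ns)$. Together with Lemma A.1(c) and $\log N=o(s)$, it yields, uniformly in $f$ and $\zeta$,
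$$|v|_2^2=2(1-\nu^2)^2\ell+o(\ell),\qquad|v'|_2^2\le2\nu^2\ell+o(\ell),\qquad v\cdot v'=o(\ell),$$
$$|v|_\infty=o(1),\qquad|v'|_\infty\le\rho\nu,\qquad\langle g(\bar x)f^2\rangle=(1-\nu^2)\rho\|f^2\|+o(1).$$
For small $\nu$ we have $|\bar x|_\infty\le\frac12$. Let $Q$ be the product measure on $\{\pm1\}^N$ with mean $\bar x$. We record three facts about $x\sim Q$.

*Growth rate.* The variance of $\langle g(x)f^2\rangle$ is $O(s/N)=o(1)$, and $\Lambda(g(x))\ge\langle g(x)f^2\rangle-\mathcal E(f)/\eta$. Choose a constant $C_1\ge1+\rho\|f^2\|$. With $Q$-probability $1-o(1)$, the point $x$ lies in
$$\mathcal K=\{x\in\{\pm1\}^N:\Lambda(g(x))\ge\Lambda_*-C_1\nu^2\}.$$

*Likelihood ratio.* The log-density of $Q$ relative to the uniform measure is $\sum_i\log(1+\bar x_ix_i)$. Its variance is $O(\ell)$, and its mean is
$$\sum_i\sum_{p\ge1}\frac{\bar x_i^{2p}}{2p(2p-1)}\le\frac{|\bar x|_2^2}2+\frac{|\bar x|_4^4}4\le\big(1-\nu^2+O(\nu^4)+o(1)\big)\ell .$$
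For small $\nu$, it is therefore at most $(1-\nu^2/2)\ell$ with $Q$-probability $1-o(1)$.

*Half-spaces.* Each $x_i-\bar x_i$ has kurtosis $(1+3\bar x_i^2)/(1-\bar x_i^2)\le3$. Hence $Z=(x-\bar x)\cdot R$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb EZ^+=\frac12\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/12}$. Cauchy–Schwarz then gives $Q(Z\ge0)\ge\frac1{12}$.

Together, these facts show that $\mathcal K\cap\{x:x\cdot R\ge\bar x\cdot R\}$ has uniform measure at least $d^{-1+\nu^2/4}$, for all $f$, $\zeta$ and $R$.

By the Sauer–Shelah lemma, half-spaces cut at most $2^{(N+1)^2}$ distinct subsets from $\mathcal K$. The columns $A_{s+1},\dots,A_d$ are independent and uniform. The probability that they all miss one of the sets above is at most $2^{(N+1)^2}\exp(-d^{\nu^2/4}/2)$, which tends to zero because $N=d^{o(1)}$. Outside this event, $\max_{j\in J}A_j\cdot R\ge\bar x\cdot R$ for all $f$, $\zeta$ and $R$.

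Finally, average this inequality over the images of one maximizer $f$ under the symmetries of $P$. By transitivity, $f^2$ averages to the constant $1$. This gives (7) with $\rho'=(1-\nu^2)\rho/\|f^2\|$. ∎

From now on we condition on data that satisfy Lemma A.4.

**Lemma A.6 (Initial phase).** *Let $T\le L/\eta$ be an integer with $\sum_j\exp(\eta T\Lambda_j^+-L)=o(1/(mL))$. With probability $1-o(1)$, for all $k$ and $j$,*
$$|w_k^T|_2^2\le1/L,\qquad-O\big(\sqrt{\ell\log N}\big)\le\log w_{kj}^T+L-\eta T\Lambda_j\le O(\ell).$$

*Proof.* Let $\tilde u_j^t$ follow the recursion for $u_j^t$ with each residual replaced by the sampled label. Denote the corresponding multipliers by $\tilde G_j^t$. They are independent over $t$, have mean $g_j$, and are bounded by $\Gamma=|y|_\infty$. We have $\eta\Gamma\le1/(80L)$ and $T\eta^2\Gamma^2=O(\log N)$.

*Principal eigenvector.* The matrix $\hat P=P+\eta\,\mathrm{diag}(g_j)$ is nonnegative and irreducible, with diagonal entries at least $\frac14$. Let $\phi>0$ be its Perron vector, with $\langle\phi\rangle=1$. Since $e^x+e^{-x}-2\ge x^2$,
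$$\mathcal E(\log\phi)\le\langle P\phi/\phi\rangle-1=\eta(\Lambda_j-\langle g_j\rangle)=O(\eta).$$
By (1), the entries of $\phi$ lie between two positive constants.

*Upper bounds.* The process $M_j^t=\langle\phi\,\tilde u_j^t\rangle(1+\eta\Lambda_j)^{-t}$ is a nonnegative martingale with mean $e^{-L}$, and $\tilde u_{kj}^t\le O(m)\,e^{\eta t\Lambda_j}M_j^t$. With probability at least $1-2/d$, every $M_j^T$ is at most $d^2e^{-L}$. This gives the claimed upper bound for $\log\tilde u_{kj}^T$. The maximal inequality for the martingale $\sum_je^{\eta T\Lambda_j^+}M_j^t$ also gives, with probability $1-o(1)$,
$$\sum_j\tilde u_{kj}^t\le1/L\qquad\text{for all }k\text{ and all }t\le T. \tag{8}$$

*Lower bound.* Define
$$\Pi_{kl}=\frac{\hat P_{kl}\phi_l}{(1+\eta\Lambda_j)\phi_k},\qquad\xi_k^t=\frac{\eta(\tilde G_{kj}^t-g_{kj})}{\hat P_{kk}},\qquad v^t=\log\frac{\tilde u_j^t}\phi .$$
The matrix $\Pi$ is stochastic, and $\xi_k^t$ is centered with $|\xi_k^t|\le8\eta\Gamma$. Concavity of the logarithm gives
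$$v_k^{t+1}\ge\log(1+\eta\Lambda_j)+(\Pi v^t)_k+\Pi_{kk}\xi_k^t-64\eta^2\Gamma^2 .$$
Iterating, we obtain
$$v_k^T\ge-L+\eta T\Lambda_j-O(\log N)+\sum_{t<T}\sum_l(\Pi^{T-1-t})_{kl}\,\Pi_{ll}\,\xi_l^t .$$
The inner sums are independent over $t$, centered, and bounded by $8\eta\Gamma$. By Hoeffding's inequality and a union bound over the $2dm$ pairs $(k,j)$, the last term is $O(\sqrt{\ell\log N})$ with probability $1-o(1)$.

*Comparison with D-SGD.* Suppose that $|w_k^{t'}|_2^2\le1/L$ for all $k$ and all $t'<t\le T$. Then the residuals differ from the labels by at most $1/L$. The two nonnegative update matrices agree entrywise up to factors $1\pm4\eta/L$, so $e^{-5}\le u_{kj}^t/\tilde u_{kj}^t\le e^4$. By (8), $|w_k^t|_2^2\le e^8/L^2\le1/L$. Induction transfers all the bounds to D-SGD. ∎

To control all later iterations, define $b_j^t$ for $t\ge T$ by
$$\log\|u_j^t\|=z_j^T+A_j\cdot R^t+b_j^t-1. \tag{9}$$
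Let $\mathbb E_T$ denote expectation given the first $T$ iterations.

**Lemma A.7 (Remaining iterations).** *For every $t\ge T$:*

*(a) $0\le b_j^t\le b_j^T+3(H+m\eta)U_T$ for every $j$.*

*(b) $\mathbb E_T\sum_{j\in S}b_j^t\le\sum_{j\in S}b_j^T+O(1)\,\mathbb E_TU_T$.*

*(c) $\sum_{t'=T}^{t-1}\eta\|r^{t'}\|^2\le2\,y\cdot R^t+\max_k|w_k^T|_2^2$.*

*Proof.* Nonnegativity in (a) follows from Lemma A.3 and $\log\|u_j^t\|\ge z_j^t$.

Let $f=u_j^t/\|u_j^t\|$ and $G=G_j^t$, and let $\mathcal E$ be the Dirichlet form of $P_t$ evaluated at $f$. Since $0\preceq P_t\preceq I$, we have $\|P_tf\|^2\le1-\mathcal E$ and $\|f-P_tf\|^2\le\mathcal E$. Also, $\|Gf\|^2\le m\|r^t\|^2$. Using $\log x\le(x^2-1)/2$,
$$\begin{aligned}b_j^{t+1}-b_j^t&=\log\|P_tf+\eta Gf\|-\eta\langle G\rangle\\&\le-\tfrac12\mathcal E+\eta\langle G(f^2-1)\rangle+\eta\|Gf\|\sqrt{\mathcal E}+\tfrac12\eta^2\|Gf\|^2\\&\le-\tfrac38\mathcal E+\eta\langle G(f^2-1)\rangle+3m\eta^2\|r^t\|^2 .\end{aligned}$$
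By Lemma A.1(a), every $g\in\mathbb R^m$ satisfies $\eta\langle g(f^2-1)\rangle-\frac38\mathcal E\le3H\eta\|g\|^2$. Taking $g=G$ and summing proves (a).

For (b), first take the conditional expectation $\mathbb E_t$, and then use $g=\mathbb E_tG_j^t$. Since $|X_k|_{\rm op}^2\le2n$,
$$\sum_{j\in S}\|\mathbb E_tG_j^t\|^2\le2\,\mathbb E_t\|r^t\|^2 .$$
The expected increment of $\sum_{j\in S}b_j^t$ is thus at most $(6H+3sm\eta)\,\eta\,\mathbb E_t\|r^t\|^2$. Moreover, $sm\eta\le m/L=o(1)$.

For (c), we have
$$P_{kk}\big(|\hat w_k|_2^2-|w_k^t|_2^2\big)\le2\eta r_k^t(y_i-r_k^t)+2\eta^2B(r_k^t)^2\le2\eta r_k^ty_i-\eta(r_k^t)^2 .$$
Apply convexity of $|\cdot|_2^2$ to (3), average over $k$, and telescope. ∎

**Proof of Theorem 2(a).** Lemma A.1(d) gives $\Lambda_*\ge(1-\varepsilon/2)^{-1/2}>1$. Fix a small $\nu>0$, assume the event of Lemma A.5, and take
$$T=\big\lfloor(1-\nu^2)L/(\eta\Lambda_*)\big\rfloor .$$
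Below, constants do not depend on $\nu$, and $d$ is large in terms of $\nu$.

By Lemma A.4, the sum in Lemma A.6 is at most $2de^{-\nu^2L/2}$, so that lemma applies. Condition on a history up to time $T$ for which its conclusion holds. For some constant $c_1>0$,
$$z_j^T\ge-O(\nu^2L)\quad(j\in J),\qquad z_j^T\le-2c_1L\quad\text{and}\quad b_j^T=O(\ell)\quad(j\in S).$$

We have $\log\|u_j^t\|\le\frac12\log B=o(L)$ and $b_j^t\ge0$. Hence (9) gives $A_j\cdot R^t\le O(\nu^2L)$ for all $j\in J$ and all $t\ge T$. Inequality (7) with $\zeta=0$, together with Lemma A.7(c), now yields
$$-\tfrac12\le y\cdot R^t\le O(\nu^2sL),\qquad U_T=O(\nu^2sL).$$

Let $S'=\{j\in S:A_j\cdot R^t>0\}$, and apply (7) with $\zeta_j=\mathbf 1_{S'}(j)-|S'|/s$. Since $y=\sum_{j\in S}A_j$,
$$\sum_{j\in S}(A_j\cdot R^t)^+=\sum_{j\in S}\zeta_jA_j\cdot R^t+\frac{|S'|}s\,y\cdot R^t\le O(\nu sL).$$
Lemma A.7(b) also gives $\mathbb E_T\sum_{j\in S}b_j^t=O(\nu^2sL)$.

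By (9), a signal coordinate with $\log\|u_j^t\|>-c_1L$ must satisfy $(A_j\cdot R^t)^++b_j^t\ge c_1L$. The expected number of such coordinates is therefore $O(\nu s)$, uniformly in $t$. By Fatou's lemma, the expected number of $j\in S$ with $w_j^\infty>e^{-c_1L}$ is also $O(\nu s)$.

Every other $j\in S$ has $\beta_j(w^\infty)\le e^{-2c_1L}$, whereas $\beta_j^*=1$. By Markov's inequality,
$$F(w^\infty)\ge(1-\sqrt\nu-o(1))\,F(0)$$
with probability $1-O(\sqrt\nu)-o(1)$. Since $\nu$ is arbitrarily small, the claim follows. ∎

**Proof of Theorem 2(b).** Let $h=(w^\infty)^2-\mathbf 1_S$ and $\mu=\sum_{j\notin S}h_j>0$. Since $Ah=0$, we have $|\sum_{j\in S}h_jA_j|_2\le\mu\sqrt N$. Lemma A.4(a) gives $|h_S|_2\le2\mu$, and hence $|\beta(w^\infty)-\beta^*|_2\le3\mu$.

It suffices to prove that, for some constant $c'>0$,
$$\sum_jh_j\log w_j^\infty\le-c'L\mu. \tag{10}$$
Indeed, the signal terms on the left are nonnegative. By Jensen's inequality, the remaining terms sum to at least $\frac\mu2\log\frac\mu{2d}$. Thus (10) gives $\mu\le2de^{-2c'L}$, which is enough because $\ell=o(L)$.

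By Lemmas A.1(d) and A.4, there is a constant $c_2\in(0,1)$ with $\Lambda_j\le1-c_2$ for all $j\notin S$. Let $\delta=C(\sqrt{\log N/\ell}+m/\ell)$, with $C\ge1$ so large that $|\Lambda_j-1|\le\delta/2$ on $S$. The sparsity condition says that $\delta s=o(1)$.

Take $T=\lfloor(1-\delta)L/\eta\rfloor$. The sum in Lemma A.6 is at most $se^{-\delta L/2}+2de^{-c_2L}$. This is $o(1/(mL))$ because $\delta L\ge\sqrt{L\log N}$. On the event of that lemma,
$$|z_j^T|+b_j^T=O(\delta L)\quad(j\in S),\qquad\log\|u_j^T\|\le-c_2L+O(\ell)\quad(j\notin S).$$
By (5), $U_T\le1+2\sum_{j\in S}|z_j^T|=O(\delta sL)=o(L)$.

Multiply (9) by $h_j$ and sum over $j$. The terms containing $R^t$ cancel because $Ah=0$, so
$$\sum_jh_j\log\|u_j^t\|=\sum_jh_j\,(z_j^T+b_j^t-1). \tag{11}$$
For $j\notin S$, Lemma A.7(a) bounds the bracket above by $\log\|u_j^T\|+O(U_T)\le-c_2L/2$.

For the signal terms, Lemma A.7(b) gives $\mathbb E_T\sum_{j\in S}b_j^t=o(L)$, uniformly in $t$. By Fatou's lemma and Markov's inequality, with probability $1-o(1)$ this sum is $o(L)$ along some sequence $t\to\infty$. Along that sequence the signal terms contribute $o(L)\mu$ to (11), since $|h_j|\le2\mu$. Passing to the limit proves (10). ∎

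**Proof of Theorem 2(c).** Keep $h$ and $\mu$ as above, and take $T=0$. Here $\tau(P_t)\le4m$. Lemma A.7(a) with $H=4m\eta$, together with (5), gives $0\le b_j^t\le1+m$. Every bracket in (11) is therefore $-L+o(L)$.

We use the null space property of random sign matrices (Foucart and Rauhut, 2013, Theorems 6.13 and 9.2). If $N\ge C_0s\log d$, then with probability $1-o(1)$ every $v\in\mathbb R^d$ orthogonal to all the $x_i$ satisfies $|v_S|_1\le\frac12|v_{S^c}|_1$.

Apply this to $v_j=h_j-h_{d+j}$. Since $h_j\ge0$ outside $S$, we obtain $\sum_jh_j\ge\mu/2$ and $|h|_1\le2\mu$. Thus (11) again implies (10). ∎

### A.4 Implications

**Proof of Proposition 3.** Suppose that $\eta\tau(P)\le\frac12$. For $f\ge0$ with $\|f\|=1$ and $e=\mathcal E(f)/\eta$, Lemma A.1(a) gives
$$\langle f^4\rangle=1+\|f^2-1\|^2\le1+2e\le(1+e)^2 .$$
Hence $m_{\rm eff}=m$.

Next, let $\psi$ be an eigenvector for $\lambda$ with $\langle\psi\rangle=0$ and $\|\psi\|=1$. At $f=1+x\psi$, the ratio in Definition 2 equals
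$$m\Big(1+2\Big(\frac{1-\lambda}\eta-2\Big)x^2+O(x^3)\Big).$$
For small $x\ne0$, this is less than $m$ when $1-\lambda<2\eta$. Item 1 follows.

For the table, normalize $|f|_2^2+\eta^{-1}f^\top(I-P)f=1$. Splitting $f$ into its mean and the remainder gives $|f|_4\le m^{-1/4}+\sqrt{\eta/(1-\lambda)}$. In the other direction, test Definition 2 with a point mass. Together these give
$$\frac1{16}\min\Big\{m,\frac{(1-\lambda)^2}{\eta^2}\Big\}\le m_{\rm eff}\le\min\{m,(1+q)^2\}. \tag{12}$$

The spectral gaps are read off from the Fourier basis. For the exponential graph, the eigenvalues of $W$ are the averages over $i$ of $\cos(2\pi2^ik/m)$. For each $k\ne0$, some cosine equals $-1$. For $k=m/2$, all the others equal $1$. This gives the stated gap, and (12) proves the last two rows.

For the ring and the grid, of dimension $p=1$ and $p=2$ respectively, a tent function of radius $\lceil\sqrt q\rceil$ gives $m_{\rm eff}=O(q^{p/2})$. If the tent does not fit, then $m=O(q^{p/2})$ already.

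For the lower bounds, let $\nabla f$ be the vector of edge differences, so that $|\nabla f|_2=O(q^{-1/2})$. On a cycle of length $M$,
$$\max f^2\le|f|_2^2/M+2|f|_2|\nabla f|_2 .$$
On the ring, this gives $|f|_4^4=O(m^{-1}+q^{-1/2})$. On the grid, apply it to every row and column, as in the proof of Ladyzhenskaya's inequality:
$$|f|_4^4\le\Big(\sum_x\max_yf_{xy}^2\Big)\Big(\sum_y\max_xf_{xy}^2\Big)=O\big((m^{-1/2}+q^{-1/2})^2\big).$$
This proves the first two rows.

Finally, the ring has $\tau(P)\le m^2/(2\kappa)$ and spectral gap $\kappa(1-\cos(2\pi/m))$. Item 2 therefore follows from item 1 and (12). ∎

**Proof of Corollary 4.** Here $m=\Theta(\ell^{11/16})$ and $N=(K+o(1))s\ell$. The standard ring and complete graph have commute times at most $m^2$ and $4m$, respectively. Assumption 1 and the sparsity condition of Theorem 2(b) therefore hold for every allowed schedule.

For the complete graph, $\eta\tau(P)\to0$, so $n\,m_{\rm eff}=N$ and Theorem 2(b) applies. For the ring, Table 1 gives $m_{\rm eff}\le C'\eta^{-1/2}$ with an absolute constant $C'$. The choice $C=KC'$ gives $n\,m_{\rm eff}\le(1+o(1))s\ell$, and Theorem 2(a) applies. ∎
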